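# THE PRICE OF A POLICY REWARD: SHARP LIMITS ON REDUCING NASH LEARNING FROM HUMAN FEEDBACK TO RLHF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nash learning from human feedback (NLHF) handles general preferences by solving a game, whereas reinforcement learning from human feedback (RLHF) only maximizes an objective. Nash Rejection Sampling (Nash-RS) converts the game into one concave RLHF-style objective, but each reward can require a number of generations exponential in the inverse KL coefficient $1/\tau$. We prove that every such conversion pays this price, and we determine the exact trade-off. Among all concave policy rewards whose gradient can be estimated at cost $C$, the best worst-case regularized exploitability of the maximizer is
$$\tfrac12\,(1-\tau\log C)_+^2\;\pm\;O\big(\tau\log(1/\tau)\big),$$
and a randomly capped version of Nash-RS attains it. At subexponential cost, therefore, no such objective has an asymptotically better guarantee than the untrained model, even after unlimited training. The same curve governs memoryless rewards that are not gradients, such as self-play, if they must work with every improving optimizer. Changing the objective during training removes the barrier: for constant exploitability, $\Theta(1/(\tau\log C))$ successive objectives, each solved to accuracy $1/C$, are necessary and sufficient.

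## 1 INTRODUCTION

Large language models are usually aligned by maximizing a reward minus a KL penalty (Ouyang et al., 2022). Having one fixed objective is a major practical advantage. The objective measures progress, ranks checkpoints, and can be handed to any optimizer.

NLHF (Munos et al., 2024) gives up this advantage in order to accommodate preferences that no scalar reward represents. Its target is the equilibrium of a KL-regularized two-player game. Self-play methods approach that target with inexpensive rewards, but their updates are in general not gradients of any objective, and their guarantees concern specific update rules.

Nash-RS (Anonymous, 2026) restores an objective. Eliminating the opponent leaves a concave *policy reward* minus a KL penalty. The gradient is a win rate against an opponent that is rejection-sampled from the reference policy. However, the acceptance rate can be exponentially small in $1/\tau$, and that work identifies the growing cost as a limitation.

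The reduced max–min objective is only one of many objectives with the same maximizer, and many more have an approximately correct maximizer. This raises the question of whether *any* of them is cheap. A positive answer would make NLHF an ordinary RLHF-style problem.

We show that the answer is negative. The obstruction is not a shortage of training data, since our main lower bound concerns the exact maximizer of the population objective. On the hard instances, the expectation of a one-comparison reward already determines the entire preference model. What fails is the attempt to assemble cheap rewards into a single objective.

**Contributions.** We prove the following results.

- We determine the optimal exploitability of a concave policy reward at every cost (Theorem 2.1). Recovering the equilibrium exactly costs $e^{1/\tau}$ up to polynomial factors, so Nash-RS is essentially optimal (Corollary 2.3).
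- We show that exact recovery remains exponentially expensive for one known Bradley–Terry model, when the reference policy is accessed by sampling (Theorem 2.4).
- We introduce a capped Nash-RS that has unbiased gradients and attains the whole trade-off, on every preference model (Theorem 3.1).
- We extend the trade-off to rewards that are not gradients (Theorem 4.1), and determine how many changes of objective circumvent it (Corollary 4.4).

### 1.1 Related Work

Our starting point is the policy reward of Anonymous (2026), who prove its concavity and the linear convergence of an exact mirror update. Other convergence results for regularized games use mirror descent, extragradient or mirror-prox steps (Cen et al., 2021; Munos et al., 2024; Tiapkin et al., 2025; Zhou et al., 2025). These are upper bounds for particular algorithms. We know of no earlier lower bound over all objectives for NLHF.

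Gemp et al. (2024) construct a loss for Nash equilibria that admits unbiased estimation. The range and query bounds of their estimators grow with the number of actions. Theorem 2.2 shows that, for the objectives studied here, linear growth of the cost is unavoidable.

Nan et al. (2026) prove an exponential lower bound on the total number of samples used by one iterative NLHF algorithm. A separate literature studies selection from finitely many reference samples (Block & Polyanskiy, 2023; Huang et al., 2025), including under general preferences (Hosseini et al., 2026). These works restrict the information available to the learner. We restrict only the cost of one reward evaluation, and allow arbitrarily many evaluations.

Several ingredients are borrowed. Hiding a better action above a long chain of improvements is familiar from lower bounds for local search (Aldous, 1983) and best-response oracles (Hazan & Koren, 2016). Exact exponential acceptance from a Poisson number of trials is standard in exact simulation (Beskos et al., 2006; Dughmi et al., 2017). Our multi-stage method is an inexact proximal-point scheme (Nemirovski, 2004; Tiapkin et al., 2025). Combining Nash-RS with reference updates was suggested by Anonymous (2026).

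## 2 POLICY REWARDS AND THEIR COST

**Preliminaries.** We fix a prompt and omit it. An *instance* consists of a finite response set $\mathcal Y$, a full-support reference policy $\mu=\pi_{\rm ref}$, and preferences satisfying $\mathcal P(y\succ y')+\mathcal P(y'\succ y)=1$. Let $A(y,y')=\mathcal P(y\succ y')-\frac12$. Both $\mathcal P$ and $A$ extend bilinearly to policies. Throughout, $0<\tau\le1$ and $\beta=1/\tau$.

The regularized exploitability of a policy is
$$
\begin{aligned}
\mathcal E_\tau(\pi)&=\max_q\{A(q,\pi)-\tau\,\mathrm{KL}(q\|\mu)\}+\tau\,\mathrm{KL}(\pi\|\mu)\\
&=\tau\log\mathbb E_{y\sim\mu}e^{\beta A(y,\pi)}+\tau\,\mathrm{KL}(\pi\|\mu).
\end{aligned}\tag{2.1}
$$
It is nonnegative, and $\mathcal E_\tau(\mu)\le\frac12$. It vanishes exactly at the unique regularized Nash policy $\pi_\star$, which satisfies $\pi_\star(y)\propto\mu(y)e^{-\beta\mathcal P(\pi_\star\succ y)}$ (Munos et al., 2024; Calandriello et al., 2024). The policy reward of Nash-RS is $\mathcal Z(\pi)=-\log\mathbb E_{y\sim\mu}e^{-\beta\mathcal P(\pi\succ y)}$, and (2.1) gives
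$$\mathcal E_\tau(\pi)=\tfrac12-\tau\big(\mathcal Z(\pi)-\mathrm{KL}(\pi\|\mu)\big).\tag{2.2}$$

A *ranking instance* has uniform $\mu$ and a total order on $\mathcal Y$, in which the higher response always wins. A *$\delta$-maximizer* of a function is a point whose value is within $\delta$ of the maximum. We write
$$\varphi(u)=\tfrac12(1-u)_+^2,\qquad u\ge0.$$
This function is nonincreasing and $1$-Lipschitz.

### 2.1 Reward Rules

**Definition 2.1 (Reward rule).** A *reward rule* is a measurable randomized procedure. It receives $\tau$, the full vectors $\mu$ and $\pi\in\Delta(\mathcal Y)$, and a response $y$. It adaptively queries entries of $\mathcal P$ and returns a number $R$. Its *implicit reward* is $r_\pi(y)=\mathbb E R$.

A response is *examined* if it appears in a query. The rule has *cost $C$* if there are $K,B\ge1$ with $KB^2\le C$ such that, on every input and instance, it examines at most $K$ responses in expectation and $\mathbb ER^2\le B^2$.

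**Definition 2.2 (Policy reward).** A *policy reward of cost $C$* assigns to each instance a function $\Psi$ on $\Delta(\mathcal Y)$ whose gradient is the implicit reward of one rule of cost $C$. That is,
$$\Psi(\pi')-\Psi(\pi)=\int_0^1\langle r_{\pi+t(\pi'-\pi)},\,\pi'-\pi\rangle\,dt\qquad\text{for all }\pi,\pi'.\tag{2.3}$$
Its *objective* is $J(\pi)=\Psi(\pi)-\mathrm{KL}(\pi\|\mu)$. If $\Psi$ is concave, $J$ has a unique maximizer $\hat\pi$.

The rule may use likelihoods, response identities, exact preference probabilities and unlimited computation. It may draw opponents from any mixture of $\pi$ and $\mu$, and compare all pairs of examined responses. For example, identity preference optimization (IPO; Azar et al., 2024) uses the linear policy reward $\beta\mathcal P(\pi\succ\mu)$, of cost $2\beta^2$.

*Remark 2.1.* The product $KB^2$ is the usual Monte Carlo measure of work times second moment. Both factors must be counted. Running a rule with probability $p$ and dividing its output by $p$ changes $(K,B^2)$ to $(pK,B^2/p)$ and preserves its mean. The unit coefficient of the KL term fixes the scale of $B$.

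### 2.2 The Exact Trade-off

Let $\mathcal E^\star(\tau,C)$ be the infimum, over concave policy rewards of cost $C$, of the supremum of $\mathcal E_\tau(\hat\pi)$ over instances.

**Theorem 2.1 (The price of a policy reward).** *For all $0<\tau\le1$ and $C\ge1$,*
$$\big|\mathcal E^\star(\tau,C)-\varphi(\tau\log C)\big|\le\tau\,(3\log\beta+13).$$

Thus a fixed exploitability $\varepsilon\in(0,\frac12)$ costs $\exp\big((1-\sqrt{2\varepsilon}+o(1))/\tau\big)$ as $\tau\to0$. If $C=e^{o(1/\tau)}$, the best guarantee tends to $\frac12$, which the reference policy already meets.

The lower bound comes from a statement that does not involve $\tau$. It applies equally to objectives that target the unregularized equilibrium.

**Theorem 2.2 (Cheap objectives miss the best response).** *For every concave policy reward of cost $C$ and every $n$, there is a ranking instance with $n$ responses whose best response $y_1$ satisfies $\hat\pi(y_1)\le10\sqrt{C/n}$.*

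The idea is to draw a uniformly random ranking and move a uniformly random response to the top. A cheap rule rarely examines that response, so the old maximizer nearly keeps its value. The new ranking is again uniform, so the expected optimal value does not change. The old maximizer is therefore nearly optimal for the new ranking, although it gives the new best response mass $1/n$ on average. Strong concavity transfers this conclusion to the exact maximizer. The proofs are in Appendix A.

**Corollary 2.3 (Optimality of Nash-RS).** *Let $\tau\le\frac12$. The least cost of a concave policy reward with $\hat\pi=\pi_\star$ on every instance lies between $\tau^2e^{1/\tau}/600$ and $3\tau^{-3}e^{1/\tau}$. The upper bound is achieved by $\mathcal Z$.*

### 2.3 A Known Bradley–Terry Model

The exponential cost also arises without deterministic comparisons or an unknown preference model. A *sampling rule* knows $\mathcal P$ and $\pi$ but has limited access to $\mu$. It may draw from $\mu$ and $\pi$, and may read $\mu(y')$ only at its input response and at responses it has drawn. This models a generator whose outputs cannot be enumerated. For such rules, $K$ bounds the expected number of draws.

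**Theorem 2.4 (Bradley–Terry lower bound).** *Consider five responses with strengths $w=(1,1,2,4,8)$ and $\mathcal P(y\succ y')=w_y/(w_y+w_{y'})$. Let $\tau\le10^{-3}$. Suppose that a concave policy reward, given by a sampling rule of cost $C$, has $\hat\pi=\pi_\star$ for every full-support $\mu$. Then $C>e^{1/(90\tau)}$.*

The proof finds three policies arranged in a cycle, along which any cheaper objective would have to increase at every step.

## 3 CAPPED NASH REJECTION SAMPLING

To attain the trade-off, we give the opponent an imaginary response of reference weight $1/M$ that defeats every real response. For $M\in[1,\infty]$, define
$$\mathcal Z_M(\pi)=-\log\Big(\frac1M+\mathbb E_{y'\sim\mu}e^{-\beta\mathcal P(\pi\succ y')}\Big),\qquad F_M(\pi)=\mathcal Z_M(\pi)-\mathrm{KL}(\pi\|\mu).$$
Selecting the imaginary response corresponds to abandoning rejection sampling after a geometric number of proposals.

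**Algorithm 1: Capped Nash-RS reward**

**Require:** reference $\mu$, policy $\pi$, response $y$, parameters $\beta,M$.

1. With probability $1/(M+1)$, **return** $0$.
2. Draw $y'\sim\mu$, $N\sim\mathrm{Poisson}(\beta)$, and $y_1,\dots,y_N\sim\pi$, all independently.
3. Run an independent comparison of $y'$ with each $y_i$.
4. If $y'$ wins all $N$ comparisons, **return** $\beta\,\mathcal P(y\succ y')$. Otherwise go to step 1.

**Theorem 3.1 (Guarantee for capped Nash-RS).** *The function $\mathcal Z_M$ is a concave policy reward. Algorithm 1 estimates its gradient without bias at cost $3\beta^3\min\{M,e^\beta\}$. On every instance, every $\delta$-maximizer $\pi$ of $F_M$ satisfies*
$$\mathcal E_\tau(\pi)\le\varphi(\tau\log M)+\tau(\log2+\delta).$$

The proof is in Appendix B. Together with the lower bound, it shows that rankings are asymptotically the hardest instances at every cost. Cyclic preferences add nothing to the leading term.

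## 4 COMPARISON WITH OTHER WAYS OF USING RLHF

There are two natural ways to leave the setting of Theorem 2.1. The reward might fail to be a gradient, or the objective might change during training. Table 1 summarizes the outcome, and Appendix C contains the proofs.

**Table 1:** Optimal worst-case exploitability as $\tau\to0$. In the second and third rows, the inverse optimization accuracy is subexponential in $1/\tau$. In the third row, so is the number of steps.

| Training signal of cost $C$ | Optimization | Optimal guarantee |
|---|---|---|
| One concave policy reward | Exact | $\varphi(\tau\log C)\pm o(1)$ |
| One arbitrary policy reward | Any near-maximizer | $\varphi(\tau\log C)\pm o(1)$ |
| One arbitrary reward rule | Any improving steps | $\varphi(\tau\log C)\pm o(1)$ |
| A sequence of policy rewards | Any $(1/C)$-maximizers | $\varepsilon$ after $\Theta_\varepsilon(1/(\tau\log C))$ stages |

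### 4.1 Rewards That Are Not Gradients

Self-play uses $r_\pi(y)=\beta\mathcal P(y\succ\pi)$. The policy-gradient version of Nash-MD replaces the opponent by a geometric mixture of $\pi$ and $\mu$ (Munos et al., 2024). Both are reward rules of cost $2\beta^2$. We ask whether a rule of this kind can be given to an optimizer that promises only to improve the current RLHF objective.

Write $J^r(\pi)=\langle r,\pi\rangle-\mathrm{KL}(\pi\|\mu)$, and let $\alpha,\delta\in(0,1]$. An *$(\alpha,\delta)$-run* starts at $\pi_0=\mu$. At each time $t$, with $r=r_{\pi_t}$, it does one of the following:

- It *moves*: $\mathrm{TV}(\pi_{t+1},\pi_t)\le\alpha$ and $J^r(\pi_{t+1})\ge J^r(\pi_t)+\alpha\delta/2$.
- It *rests*: $\pi_{t+1}=\pi_t$, and $\pi_t$ is a $\delta$-maximizer of $J^r$.

If resting is not allowed, mixing in an $\alpha$ fraction of the maximizer of $J^r$ is a valid move. Rules are memoryless: they receive neither $t$ nor earlier policies.

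**Theorem 4.1 (Arbitrary rules and improving optimizers).**

*(a) Fix a reward rule of cost $C$ and an integer $T\ge1$, and let $n=\lceil256\,C\beta T^5/\delta^2\rceil$. There are a ranking instance and an $(\alpha,\delta)$-run with*
$$\mathcal E_\tau(\pi_t)\ge\varphi(\tau\log n)-\tau(3+\log\beta)\qquad\text{for all }t\le T.$$

*(b) If $\alpha\le\delta\tau^2/2$, then on every instance, every $(\alpha,\delta)$-run of Algorithm 1 satisfies*
$$\mathcal E_\tau(\pi_t)\le\varphi(\tau\log M)+\tau(\log2+\delta)\qquad\text{for all }t\ge5\beta/(\alpha\delta).$$

A fast convergence guarantee for a cheap memoryless rule must therefore use more about the optimizer than this improvement property. Capped Nash-RS needs nothing more, and it is optimal among all rules for which that is true.

### 4.2 Sequences of Objectives

An *$S$-stage method of cost $C$* poses $S$ objectives in turn. Each comes from a policy reward of cost $C$, not necessarily concave, whose rule may also read all earlier solutions. At stage $s$, a solver returns an arbitrary $\delta$-maximizer $\pi_s$, where $0<\delta\le1$. The output $\bar\pi$ is any function of $\pi_1,\dots,\pi_S$.

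This allows frozen opponents, separately trained second players and mixtures of checkpoints. Some solver tolerance is needed for a lower bound, because the probabilities in one exact solution can encode the whole ranking.

**Theorem 4.2 (Lower bound for stages).** *Fix an $S$-stage method of cost $C$ and an integer $m\ge64CS^2/\delta^2$. There are a ranking instance and valid solver answers for which*
$$\mathcal E_\tau(\bar\pi)\ge\varphi(\tau S\log m)-\frac3m-\tau(2+\log\beta).$$

Taking $S=1$ and $m=\lceil64C\beta/\delta^2\rceil$ gives the lower bound in the second row of Table 1. For many stages, we obtain an upper bound by running Nash-RS at a higher temperature with a moving proposal policy.

**Theorem 4.3 (Staged Nash-RS).** *For $1\le\eta\le\beta$ and every integer $N\ge1$, there is a $2N$-stage method of cost $7\beta^3e^\eta$, using only concave policy rewards, such that on every instance and for all valid solver answers,*
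$$\mathcal E_\tau(\bar\pi)\le\tfrac12(1-\tau\eta)^N+2e^\eta\sqrt\delta.$$

**Corollary 4.4 (Stages versus cost).** *Fix $\varepsilon\in(0,\frac12)$. Let $\tau$ be sufficiently small, $\tau^{-5}\le C\le e^{1/\tau}$, and $\delta=1/C$. The least number of stages that guarantees $\mathcal E_\tau(\bar\pi)\le\varepsilon$ is $\Theta_\varepsilon\big(1/(\tau\log C)\big)$.*

## 5 CONCLUSION

NLHF can be written as one concave RLHF-style objective, but every such formulation has exponential cost. Capped Nash-RS achieves the best exploitability at each cost, up to a vanishing error. With polynomial cost and inverse-polynomial solver accuracy, the objective must instead be changed a nearly linear number of times in $1/\tau$.

These are worst-case results, and they measure the cost of rewards rather than the work of a neural optimizer. The lower bounds in Section 4 choose the least favorable admissible optimizer, so they do not predict that a particular implementation will fail. The exponent in Theorem 2.4 is not optimized. The exact dependence on $\varepsilon$ in Corollary 4.4 remains open.

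## A PROOFS AND ADDITIONAL RESULTS FOR SECTION 2

We repeatedly use the Gibbs identity. If $\Lambda(g)=\log\mathbb E_\mu e^g$ and $\mu_g\propto\mu e^g$, then
$$\langle g,\pi\rangle-\mathrm{KL}(\pi\|\mu)=\Lambda(g)-\mathrm{KL}(\pi\|\mu_g).\tag{A.1}$$
In the lower bounds we normalize $\Psi(\mu)=0$ on every instance. This changes neither maximizers nor $\delta$-maximizers.

### A.1 Three Lemmas

**Lemma A.1 (Hidden changes).** *Fix $\mu$, $\mathcal P$ and a rule of cost $C$. Let $(U,\mathcal P')$ be a random set of responses and a random preference model. Suppose that $\mathcal P'=\mathcal P$ on all pairs disjoint from $U$, and that $\Pr(z\in U)\le h$ for every $z$. Then, for every fixed $\pi$ and $y$,*
$$\mathbb E\,|r^{\mathcal P'}_\pi(y)-r^{\mathcal P}_\pi(y)|\le2\sqrt{Ch}.$$
*If the rule defines a policy reward, then also $\mathbb E\,|J_{\mathcal P'}(\pi)-J_{\mathcal P}(\pi)|\le4\sqrt{Ch}$.*

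*Proof.* Run the rule on both models with the same internal randomness, independent of $(U,\mathcal P')$. Call the outputs $R$ and $R'$. Let $D$ be the event that the run on $\mathcal P$ examines a member of $U$. That run is independent of $U$, so $\Pr(D)\le Kh$. Outside $D$ the two runs coincide. By Cauchy–Schwarz,
$$\mathbb E|R-R'|\le\mathbb E\big[(|R|+|R'|)\mathbf 1_D\big]\le2B\sqrt{Kh}.$$
This implies the first claim. For the second, apply (2.3) on the segment from $\mu$ to $\pi$ and use $\|\pi-\mu\|_1\le2$. □

**Lemma A.2 (Growth).** *For a concave policy reward, $J(\hat\pi)-J(\pi)\ge\mathrm{KL}(\pi\|\hat\pi)$ for every $\pi$.*

*Proof.* By (2.3), $\Psi$ is $B$-Lipschitz in $\ell_1$. Entropy has infinite inward slope at the boundary of the simplex, so $\hat\pi$ has full support. Concavity and first-order optimality give
$$
\begin{aligned}
\Psi(\pi)-\Psi(\hat\pi)&\le\Psi'(\hat\pi;\pi-\hat\pi)\le\langle\log(\hat\pi/\mu),\pi-\hat\pi\rangle\\
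&=\mathrm{KL}(\pi\|\mu)-\mathrm{KL}(\hat\pi\|\mu)-\mathrm{KL}(\pi\|\hat\pi),
\end{aligned}
$$
where $\Psi'$ is the directional derivative. Rearranging proves the claim. □

**Lemma A.3 (Missing the best response).** *On a ranking instance $y_1\succ\dots\succ y_n$, every policy satisfies*
$$\mathcal E_\tau(\pi)\ge\varphi(\tau\log n)-\pi(y_1)-\tau(2+\log\beta).$$

*Proof.* Let $H_j=\sum_{i\le j}1/i$ and $v=\tau H_n$. Since $v\le\tau\log n+\tau$, we have $\varphi(v)\ge\varphi(\tau\log n)-\tau$. If $v>1$, the claim follows from $\mathcal E_\tau\ge0$.

Assume $v\le1$, and consider the opponent
$$q=(1-v)\mathbf e_{y_1}+\sum_{j=1}^n\frac\tau j\,\mathbf e_{y_j},$$
where $\mathbf e_y$ is the point mass at $y$. For $j\ge2$,
$$\mathcal P(q\succ y_j)\ge1-v+\tau H_{j-1}\ge1-v+\tau\log j.$$
Consequently $\mathcal P(q\succ\pi)\ge1-v-\pi(y_1)+\tau\sum_j\pi(y_j)\log j$. Applying (A.1) with $g(y_j)=-\log j$ gives
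$$\sum_j\pi(y_j)\log j+\mathrm{KL}(\pi\|\mu)\ge\log n-\log H_n\ge\log n-\log\beta.$$

Next, $\log j\ge H_j-1$ and $\sum_{j\le n}H_j/j\ge H_n^2/2$. The entropy of $q$ therefore satisfies
$$\log n-\mathrm{KL}(q\|\mu)\ge\sum_{j\ge2}\frac\tau j\log j\ge\tau\Big(\frac{H_n^2}2-H_n\Big).$$
Substituting this $q$ in (2.1) yields
$$\mathcal E_\tau(\pi)\ge\tfrac12-v-\pi(y_1)-\tau\log\beta+\tfrac12v^2-\tau v\ge\varphi(v)-\pi(y_1)-\tau(1+\log\beta).\qquad\square$$

### A.2 Proof of Theorem 2.2

Let $\sigma$ be a uniform ranking and $z$ an independent uniform response. Obtain $\sigma'$ by moving $z$ to the top. This construction is invariant under relabeling the responses, so $\sigma'$ is also uniform. Write $J_\sigma$ and $\hat\pi_\sigma$ for the objective and its maximizer. Then $\mathbb EJ_{\sigma'}(\hat\pi_{\sigma'})=\mathbb EJ_\sigma(\hat\pi_\sigma)$.

Apply Lemma A.2, and then Lemma A.1 conditionally on $\sigma$, with $U=\{z\}$:
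$$
\begin{aligned}
\mathbb E\,\mathrm{KL}(\hat\pi_\sigma\|\hat\pi_{\sigma'})
&\le\mathbb E\big[J_{\sigma'}(\hat\pi_{\sigma'})-J_{\sigma'}(\hat\pi_\sigma)\big]\\
&=\mathbb E\big[J_\sigma(\hat\pi_\sigma)-J_{\sigma'}(\hat\pi_\sigma)\big]\le4\sqrt{C/n}.
\end{aligned}
$$
The Hellinger bound $\mathrm{KL}(p\|q)\ge\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$ implies $q(z)\le2p(z)+2\,\mathrm{KL}(p\|q)$. Since $\mathbb E\hat\pi_\sigma(z)=1/n$,
$$\mathbb E\,\hat\pi_{\sigma'}(z)\le2/n+8\sqrt{C/n}\le10\sqrt{C/n}.$$
The response $z$ is the best response of $\sigma'$, so some ranking satisfies the claim. □

### A.3 Proof of Theorem 2.1

For the lower bound, take $n=\lceil C\beta^2\rceil\le2C\beta^2$. Theorem 2.2 gives a ranking with $\hat\pi(y_1)\le10\tau$. By Lemma A.3,
$$\mathcal E_\tau(\hat\pi)\ge\varphi(\tau\log C)-\tau(\log2+2\log\beta)-10\tau-\tau(2+\log\beta).$$

For the upper bound, if $C\ge3\beta^3$, apply Theorem 3.1 with $M=C/(3\beta^3)$ and $\delta=0$. The exploitability is at most $\varphi(\tau\log C)+\tau(3\log\beta+\log6)$. If $C<3\beta^3$, use the zero reward. Its maximizer is $\mu$, and $\mathcal E_\tau(\mu)\le\frac12\le\varphi(\tau\log C)+\tau\log(3\beta^3)$. □

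### A.4 Proof of Corollary 2.3

The upper bound follows from (2.2) and Theorem 3.1 with $M=\infty$.

For the lower bound, consider a ranking with $n$ responses. Put $p_j=\pi_\star(y_j)$ and $s_j=p_1+\dots+p_j$. The equilibrium equation says that
$$p_je^{\beta(s_{j-1}+p_j/2)}=c$$
for a constant $c$. The exponent increases with $j$, so $p_j\le p_1$.

Suppose $p_1\le\tau$. Then $c\le\tau\sqrt e$, and
$$\int_{s_{j-1}}^{s_j}e^{\beta t}\,dt\le p_je^{\beta s_j}\le c\sqrt e\le e\tau.$$
Summing over $j$ gives $n\ge(e^\beta-1)/e$.

Now choose $n=\lceil(e^\beta-1)/e\rceil-1$, which is at least $e^\beta/6$ for $\beta\ge2$. Every ranking of this size has $p_1>\tau$. Theorem 2.2 then forces $C>\tau^2n/100\ge\tau^2e^\beta/600$. □

### A.5 Proof of Theorem 2.4

Name the responses $o,o',a_1,a_2,a_3$ in the stated order, and read indices modulo $3$. Put $\rho=e^{-\beta/90}$ and $(d_1,d_2,d_3)=(1,15,29)/90$. The margins are
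$$A(a_2,a_1)=A(a_3,a_2)=\tfrac{15}{90},\qquad A(a_1,a_3)=-\tfrac{27}{90},\qquad\big(A(a_i,o)\big)_{i=1}^3=\tfrac{(15,27,35)}{90}.$$
Thus, for each $i$,
$$d_{i+1}-d_i-A(a_{i+1},a_i)=-\tfrac1{90},\qquad d_i-A(a_i,o)\le-\tfrac1{90}.\tag{A.2}$$

Let $\mu(a_i)=e^{-\beta d_i}$ and $\mu(o)=1-4\rho$, with the remaining mass on $o'$. Obtain $\mu_i$ from $\mu$ by lowering the mass of $a_{i+2}$ to $e^{-\beta}$ and giving the difference to $o'$. Let $J$ and $J_i$ be the objectives for $\mu$ and $\mu_i$. Suppose that $C\le1/\rho$.

*The objective $J_i$ prefers $a_{i+1}$ to $a_i$.* Write $a=a_i$ and $b=a_{i+1}$, and let $\pi_\star$ be the equilibrium for $\mu_i$. Lemma A.2 applied to $\mathcal Z$, together with (2.1) and (2.2), gives
$$-\log\pi_\star(b)\le\beta\,\mathcal E_\tau(\mathbf e_b)=\log\sum_y\frac{\mu_i(y)}{\mu_i(b)}e^{\beta A(y,b)}\le\log(1+3\rho).$$
For the last inequality, (A.2) bounds the contribution of $a$ by $\rho$, and the joint contribution of $o,o'$ by $\rho$. The contribution of $a_{i+2}$ is at most $e^{\beta(-1+29/90+1/2)}\le\rho$. Hence $\pi_\star(b)\ge1-3\rho$.

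Since $\pi_\star$ maximizes $J_i$, Lemma A.2 gives $J_i(\pi_\star)-J_i(\mathbf e_a)\ge\log(1/(3\rho))$. Data processing for the event $\{b\}$ gives $\mathrm{KL}(\pi_\star\|\mu_i)\ge(1-3\rho)\beta d_{i+1}-\log2$. With the Lipschitz bound on the policy reward, this implies
$$J_i(\pi_\star)-J_i(\mathbf e_b)\le6B\rho+\beta\rho+\log2.$$
Since $B\le\rho^{-1/2}$,
$$J_i(\mathbf e_b)-J_i(\mathbf e_a)\ge\beta/90-\log6-6\sqrt\rho-\beta\rho>9\qquad(\beta\ge1000).$$

*The objective $J$ has the same preference.* Take a policy supported on $\{a,b\}$ and an input response in $\{a,b\}$. The references $\mu$ and $\mu_i$ agree at $o,a,b$. The two runs of the rule can therefore be coupled to coincide until a reference draw lands in $\{o',a_{i+2}\}$. This happens with probability at most $4K\rho$.

As in Lemma A.1, the implicit rewards differ by at most $4\sqrt{C\rho}\le4$. By (2.3), the increments of the two policy rewards from $\mathbf e_a$ to $\mathbf e_b$ differ by at most $8$. The KL terms agree at these endpoints. Thus $J(\mathbf e_{a_{i+1}})-J(\mathbf e_{a_i})>1$ for every $i$. Summing around the cycle gives $0>3$, a contradiction. □

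## B PROOFS FOR SECTION 3

*Proof of Theorem 3.1.* The function $-\mathcal Z_M$ is a log-sum-exp of affine functions, so $\mathcal Z_M$ is concave.

*Gradient and cost.* For a policy $\pi$, put
$$a=\mathbb E_{y'\sim\mu}e^{-\beta\mathcal P(\pi\succ y')},\qquad q(y')=\frac{\mu(y')e^{-\beta\mathcal P(\pi\succ y')}}a,\qquad w=\frac{1/M}{1/M+a}.$$
Differentiation gives $\nabla\mathcal Z_M(\pi)(y)=(1-w)\beta\,\mathcal P(y\succ q)$.

Algorithm 1 accepts a proposal $y'$ with probability $\mathbb E[\mathcal P(y'\succ\pi)^N]=e^{-\beta\mathcal P(\pi\succ y')}$. It therefore stops in step 1 with total probability $w$, and otherwise uses an opponent with law $q$. Its mean output is the gradient.

The expected number of proposals is $1/(1/M+a)\le\min\{M,e^\beta\}$. By Wald's identity, the expected number of examined responses is at most
$$1+(1+\beta)\min\{M,e^\beta\}\le3\beta\min\{M,e^\beta\}.$$
The output lies in $[0,\beta]$, which gives the stated cost.

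*Exploitability.* For $M=\infty$, the claim follows from (2.2). Let $M<\infty$, and evaluate $a,q,w$ at the maximizer $\hat\pi$ of $F_M$. We have $-\log a=\beta\mathcal P(\hat\pi\succ q)+\mathrm{KL}(q\|\mu)$. Also $a=(1-w)e^{-\mathcal Z_M(\hat\pi)}$ and $1/M=we^{-\mathcal Z_M(\hat\pi)}$. Taking logarithms and averaging with weights $1-w$ and $w$ gives
$$\mathcal Z_M(\hat\pi)=(1-w)\big[\beta\mathcal P(\hat\pi\succ q)+\mathrm{KL}(q\|\mu)\big]+w\log M-\mathrm{Ent}(w),\tag{B.1}$$
where $\mathrm{Ent}(w)\le\log2$ is the binary entropy.

By first-order optimality, $\hat\pi$ also maximizes the concave function
$$\pi\mapsto(1-w)\beta\mathcal P(\pi\succ q)-\mathrm{KL}(\pi\|\mu).$$
Compare it with $\pi'=(1-w)q+w\mu$. This policy satisfies $\mathcal P(\pi'\succ q)\ge(1-w)/2$ and $\mathrm{KL}(\pi'\|\mu)\le(1-w)\mathrm{KL}(q\|\mu)$. Substitution in (B.1) yields
$$F_M(\hat\pi)\ge\tfrac12\beta(1-w)^2+w\log M-\log2.$$
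Writing $u=\tau\log M$, we conclude that
$$\tfrac12-\tau F_M(\hat\pi)\le w(1-u)-\tfrac12w^2+\tau\log2\le\varphi(u)+\tau\log2.$$
Finally, $\mathcal Z_M\le\mathcal Z$, so (2.2) gives $\mathcal E_\tau(\pi)\le\frac12-\tau F_M(\pi)$ for every $\pi$. Applying this to a $\delta$-maximizer completes the proof. □

## C PROOFS FOR SECTION 4

### C.1 Proof of Theorem 4.1

*(a)* Start with any ranking $\sigma_{-1}$ of $n$ responses. Draw independent uniform responses $z_0,\dots,z_T$, and obtain $\sigma_t$ from $\sigma_{t-1}$ by moving $z_t$ to the top. Define auxiliary policies by $p_0=\mu$ and
$$p_{t+1}=(1-\alpha)p_t+\alpha q_t,\qquad q_t\propto\mu\exp(r^{\sigma_t}_{p_t}).$$
Thus $p_t$ depends only on $z_0,\dots,z_{t-1}$.

For $t<t'\le T$, condition on $z_0,\dots,z_t$ and apply Lemma A.1 with $U=\{z_{t+1},\dots,z_{t'}\}$. This gives
$$\mathbb E\,\big|\langle r^{\sigma_{t'}}_{p_t}-r^{\sigma_t}_{p_t},\,q_t-p_t\rangle\big|\le4\sqrt{CT/n}.$$
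There are at most $T^2$ such pairs. By Markov's inequality, the probability that any of these absolute values exceeds $\delta/2$ is at most $8T^2\sqrt{CT/n}/\delta\le\frac12$.

For $t\le t'\le T$, we have $\mathbb Ep_t(z_{t'})=1/n$. The probability that any of these masses exceeds $\tau$ is at most $3T^2\beta/n<\frac12$. Fix a realization in which neither failure occurs.

Let $t_*$ be the first $t\le T$ for which $p_t$ is a $\delta$-maximizer of $J^r$ with $r=r^{\sigma_t}_{p_t}$. If there is no such time, let $t_*=T$. We claim that $\pi_t=p_{\min\{t,t_*\}}$ is a valid run up to time $T$ on the single instance $\sigma_{t_*}$.

For $t<t_*$, the step has total variation at most $\alpha$. By concavity it gains at least $\alpha\delta$ under the reward for $\sigma_t$. It therefore gains at least $\alpha\delta/2$ under the reward for $\sigma_{t_*}$, and is a valid move. For $t_*\le t<T$, the policy and its implicit reward are unchanged, so resting is valid.

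Every $\pi_t$ gives mass at most $\tau$ to the best response $z_{t_*}$. Lemma A.3 proves (a).

*(b)* Let $\mathrm{TV}(\pi',\pi)\le\alpha$. Along the segment from $\pi$ to $\pi'$, each exponent in the log-sum-exp defining $-\mathcal Z_M$ has slope at most $\beta\alpha$ in absolute value. The second derivative of $-\mathcal Z_M$ is a variance of these slopes, so it is at most $\beta^2\alpha^2$. Every move therefore increases $F_M$ by at least
$$\alpha\delta/2-\beta^2\alpha^2/2\ge\alpha\delta/4.$$

We have $F_M(\mu)\ge-\log2$, and $F_M\le\beta/2$ by (2.2). Hence there are fewer than $5\beta/(\alpha\delta)$ moves, and the run rests at some time $t_0\le5\beta/(\alpha\delta)$. With $r=r_{\pi_{t_0}}$, concavity gives
$$F_M(\pi)-F_M(\pi_{t_0})\le J^r(\pi)-J^r(\pi_{t_0})\le\delta\qquad\text{for all }\pi.$$
Since $F_M$ never decreases along the run, all later policies are $\delta$-maximizers too. Theorem 3.1 applies. □

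### C.2 Proof of Theorem 4.2

Let $n=m^S$ and $U_0=\mathcal Y$, and let $\sigma_0$ be a uniform ranking. For $s=1,\dots,S$, draw a fresh uniform subset $U_s\subset U_{s-1}$ of size $m^{S-s}$. Obtain $\sigma_s$ from $\sigma_{s-1}$ by moving $U_s$ to the top in a fresh uniform order. The actual instance is $\sigma_S$.

Let $J^{(s)}_\sigma$ be the stage-$s$ objective on ranking $\sigma$, given the earlier answers. Let the solver return a maximizer $\pi_s$ of $J^{(s)}_{\sigma_{s-1}}$, with fixed tie-breaking. Then $\pi_s$ is a function of $\sigma_0,\dots,\sigma_{s-1}$. We show that it is likely to be a valid answer for $\sigma_S$.

Condition on $\sigma_0,\dots,\sigma_{s-2}$ and the set $U_{s-1}$. For $s=1$ there is nothing to condition on. This fixes the family $(J^{(s)}_\sigma)_\sigma$. Both $\sigma_{s-1}$ and $\sigma_S$ put $U_{s-1}$ on top, and they order its complement in the same fixed way. Both order $U_{s-1}$ uniformly, because the rest of the construction is invariant under permutations of that set.

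The two rankings thus have the same conditional law, and so do their optimal values. It follows that
$$\mathbb E\Big[\max J^{(s)}_{\sigma_S}-J^{(s)}_{\sigma_S}(\pi_s)\Big]=\mathbb E\Big[J^{(s)}_{\sigma_{s-1}}(\pi_s)-J^{(s)}_{\sigma_S}(\pi_s)\Big]\le4\sqrt{C/m}.$$
The inequality is Lemma A.1, applied after also conditioning on $\sigma_{s-1}$. Indeed, $\sigma_S$ and $\sigma_{s-1}$ agree on pairs disjoint from $U_s$, and each response lies in $U_s$ with conditional probability at most $1/m$.

By Markov's inequality, the probability that some answer is invalid is at most $4S\sqrt{C/m}/\delta\le\frac12$.

The output $\bar\pi$ is determined by $\sigma_0,\dots,\sigma_{S-1}$. Given these rankings, the best response $y_1$ of $\sigma_S$ is uniform among the $m$ elements of $U_{S-1}$. Hence $\Pr(\bar\pi(y_1)>3/m)\le\frac13$. Some realization has all answers valid and $\bar\pi(y_1)\le3/m$. Apply Lemma A.3 with $n=m^S$. □

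### C.3 Proof of Theorem 4.3

*The method.* Put $\lambda=\tau\eta$ and $g_0=0$. For $s=1,\dots,N$, set $f_s=(1-\lambda)g_{s-1}$ and perform two stages.

1. Use the policy reward $\langle f_s,\pi\rangle$, and call the answer $\tilde\nu_s$.
2. Use the policy reward $\langle f_s,\pi\rangle-\log\mathbb E_{y\sim\tilde\nu_s}e^{-\eta\mathcal P(\pi\succ y)}$, and call the answer $\pi_s$.

Then set $g_s=f_s+\eta A(\cdot,\pi_s)$. With $w_s=\lambda(1-\lambda)^{N-s}$, output
$$\bar\pi=(1-\lambda)^N\mu+\sum_{s=1}^Nw_s\pi_s.$$

*Cost.* The function $f_s$ is $\beta$ times the margin against a subprobability mixture of earlier answers. It has an unbiased estimate that uses one opponent and is bounded by $\beta/2$. For the nonlinear term, use Algorithm 1 with proposal $\tilde\nu_s$, parameter $\eta$ and $M=\infty$. The unbiasedness and cost calculations in Appendix B do not require the proposal to have full support. Both stages therefore have $K\le2+(1+\eta)e^\eta\le3\beta e^\eta$ and $B\le3\beta/2$, so their cost is at most $7\beta^3e^\eta$.

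*One pair of stages.* Let $\nu_s\propto\mu e^{f_s}$. By (A.1) and Pinsker's inequality, $\mathrm{TV}(\tilde\nu_s,\nu_s)\le\sqrt{\delta/2}$. Define
$$D_s(\pi)=\log\mathbb E_{y\sim\nu_s}e^{\eta A(y,\pi)}+\mathrm{KL}(\pi\|\nu_s).$$
This is $\eta$ times the exploitability for reference $\nu_s$ and KL coefficient $1/\eta$, so $\min D_s=0$.

If $\tilde\nu_s$ were replaced by $\nu_s$, the second objective would equal a constant minus $D_s$. Since $e^{-\eta\mathcal P(\pi\succ y)}\in[e^{-\eta},1]$, this replacement changes the objective by at most $e^\eta\sqrt{\delta/2}$, uniformly in $\pi$. Hence
$$D_s(\pi_s)\le\delta+e^\eta\sqrt{2\delta}\le2e^\eta\sqrt\delta=:\xi.$$
Using (A.1) twice,
$$
\begin{aligned}
\Lambda(g_s)&=\Lambda(f_s)+\log\mathbb E_{\nu_s}e^{\eta A(\cdot,\pi_s)}\\
&\le\Lambda(f_s)-\mathrm{KL}(\pi_s\|\nu_s)+\xi\\
&=(1-\lambda)\langle g_{s-1},\pi_s\rangle-\mathrm{KL}(\pi_s\|\mu)+\xi\\
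&\le(1-\lambda)\Lambda(g_{s-1})-\lambda\,\mathrm{KL}(\pi_s\|\mu)+\xi.
\end{aligned}
$$

*The output.* Unrolling this recursion gives $\Lambda(g_N)+\sum_sw_s\mathrm{KL}(\pi_s\|\mu)\le\xi/\lambda$. Moreover,
$$\beta A(\cdot,\bar\pi)\le g_N+\tfrac12\beta(1-\lambda)^N,\qquad\mathrm{KL}(\bar\pi\|\mu)\le\sum_sw_s\mathrm{KL}(\pi_s\|\mu).$$
By (2.1), $\mathcal E_\tau(\bar\pi)\le\frac12(1-\lambda)^N+\xi/\eta$. Since $\eta\ge1$, the theorem follows. □

### C.4 Proof of Corollary 4.4

For the upper bound, use Theorem 4.3 with $\eta=\frac14\log C$ and $N=\lceil\beta\log(1/\varepsilon)/\eta\rceil$. For large $\beta$, we have $1\le\eta\le\beta/4$, and the cost satisfies $7\beta^3C^{1/4}\le C$. The exploitability is at most $\varepsilon/2+2C^{-1/4}\le\varepsilon$. The number of stages is $2N=O_\varepsilon(\beta/\log C)$.

For the lower bound, we may assume $S\le\beta$, since otherwise there is nothing to prove. For large $\beta$, the integer $m=\lceil64C^3S^2\rceil$ is at most $C^4$. Theorem 4.2 gives $\varphi(4\tau S\log C)\le\varepsilon+o(1)$, and therefore
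$$S\ge\frac{1-\sqrt{2\varepsilon}-o(1)}{4\tau\log C}.\qquad\square$$
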